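\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,amsthm}
\usepackage{booktabs,enumitem,geometry}
\usepackage{algorithm,algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\setlist[enumerate]{label=(\roman*)}
\floatstyle{ruled}
\newfloat{oracle}{htbp}{ora}
\floatname{oracle}{Oracle}

\newcommand{\AUG}{\operatorname{AUG}_{P}}
\newcommand{\LPsep}{\operatorname{LPsep}_{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[2]{\lVert #2\rVert_{#1}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\Ot}{\widetilde{O}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Randomized Linear Optimization over 0/1 Polytopes\\
  with Subquadratically Many Augmentation Calls}
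\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  An augmentation oracle returns some vertex that is better than a
  given one. Scaling algorithms optimize over a 0/1 polytope in
  \(\R^{n}\) with \(O(n)\) such calls per bit of the objective, and
  the best known bound for arbitrary linear objectives is
  \(O(n^{2}\log n)\) augmentations. We give a randomized algorithm
  that, from any start vertex, always finds an optimal vertex. Its
  expected number of calls is
  \(O(n\sqrt{\log(n\norm{\infty}{c})}\,\log n)\) for an integral
  objective \(c\), and \(O((n\log n)^{3/2})\) for every rational one.
  For polytopes of \(\ell_{1}\)-diameter at most a given \(k\), the
  latter bound becomes \(k\min\{\sqrt{n},k\}\) up to logarithmic
  factors. The algorithm also minimizes any function with \(L\)-bit
  integer values, with \(n\min\{\sqrt{L},n\}\) calls up to logarithmic
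  factors, if the oracle accepts linear perturbations of that
  function. For such black-box objectives we prove that deterministic
  algorithms need \(\min\{L,2^{n-1}\}\) calls, and that randomized ones
  need \(\Omega(nL^{1/4}/\log^{2}n)\) calls when
  \(\log^{8}n\leq L\leq n^{4/3}/\log^{2}n\).
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Improving a feasible solution is often much easier than finding the
best one, and many combinatorial algorithms consist of nothing but
improvement steps. We study how many such steps are needed for
problems of the form
\begin{equation}
  \label{eq:main}
  \min_{x\in X} f(x),
\end{equation}
where \(X\subseteq\{0,1\}^{n}\) is the vertex set of a polytope \(P\)
of \(\ell_{1}\)-diameter at most \(k\). We are given one vertex
\(x_{0}\), and all further access to \(P\) is through an
\emph{augmentation oracle} (Oracle~\ref{ora:aug}). The main case is a
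linear objective \(f(x)=cx\). Then \(tf+w\) is again linear, and
Oracle~\ref{ora:aug} is the usual linear augmentation oracle.

\begin{oracle}
  \caption{Augmentation Oracle \(\AUG(tf+w,x)\)}
  \label{ora:aug}
  \begin{algorithmic}
    \REQUIRE multiplier \(t\geq 0\), linear term \(w\in\R^{n}\),
      vertex \(x\in X\)
    \ENSURE any \(y\in X\) with \(tf(y)+wy<tf(x)+wx\)
      (\emph{positive call}), or \(x\) itself if there is no such
      vertex (\emph{negative call})
  \end{algorithmic}
\end{oracle}

\citet{BPZ} showed that conditional gradient algorithms can be run on
this oracle. Simulating their linear optimization step exactly looked
too expensive: the bounds they quote are
\(O(k\log\norm{\infty}{c})\) calls for an integral objective and
\(O(kn^{3})\) calls for a general one, such as a gradient. They
therefore replaced optimization by weak separation, which they
implemented with about \(k\log(1/\delta)\) calls for relative accuracy
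\(\delta\). All three bounds come from paying \(k\) calls for every
bit of accuracy, as do the other reductions from optimization to
augmentation that we know of, starting with \citet{SWZ}. This raises
the following questions:
\begin{enumerate}
\item\label{q:bits}
  Does every bit of accuracy have to cost \(k\) oracle calls?
\item\label{q:quadratic}
  Do fewer than quadratically many calls suffice for an arbitrary
  linear objective?
\item\label{q:nonlinear}
  What is possible when the objective is not linear?
\end{enumerate}

We show that, with randomization and up to logarithmic factors,
\ref{q:bits} \(L\) bits cost only \(k\sqrt{L}\) calls,
\ref{q:quadratic} \(n^{3/2}\) calls suffice, and
\ref{q:nonlinear} the first of these bounds holds for every
objective. For black-box objectives we also show that randomization is
necessary, and that the exponent of \(L\) cannot be pushed below
\(1/4\).

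The algorithm draws a random positive weight for every coordinate, so
that \(x_{0}\) minimizes the weighted distance \(g\) from \(x_{0}\).
It then follows the minimizer of \(tf+g\) as \(t\) grows. It is lazy
in that it keeps its vertex for as long as the oracle confirms
optimality. It moves at a value of \(t\) so close to a breakpoint that
typically just one improving vertex exists, which leaves the oracle no
choice.

The square root has a short explanation, which we give for \(k=n\).
Every move increases \(g\), and \(g\) has range \(O(n)\). So only
\(O(n/\theta)\) moves increase \(g\) by more than \(\theta\), however
many bits \(f\) has. A move with a smaller increase requires a near
tie between two vertices, and by the isolation lemma there are
\(O(n\theta)\) such moves in expectation each time \(t\) doubles. Over
\(L\) doublings the total is \(O(n/\theta+n\theta L)\), and we choose
\(\theta=1/\sqrt{L}\).

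\subsection*{Related Work}

\citet{SWZ} proved that optimization and augmentation are polynomially
equivalent for 0/1 problems, using bit scaling and the preprocessing
of \citet{FT}. Geometric scaling was introduced by \citet{SW}.
\citet{LPPP} bounded both methods by \(O(n\log\norm{\infty}{c})\)
augmentations and showed that this is tight for bit scaling; see
\citet{DPP} for hard instances for geometric scaling.
\citet{Chubanov} extended scaling to arbitrary objective functions.

The closest work is that of \citet{DP}. For arbitrary linear
objectives they bound maximum-ratio augmentation, as well as its
implementation by geometric scaling, by \(O(n^{2}\log n)\)
augmentations. They also construct instances on which these two rules
take \(\Omega(n^{3/2})\) augmentations, and \(\Omega(n\sqrt{L})\) when
\(\log\norm{\infty}{c}\leq L\leq n\). Those lower bounds concern the
specific rules. Our algorithm guarantees the same orders, up to
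logarithmic factors, on every instance and with negative calls
included in the count.

Following the minimizer of a parametric objective is the shadow vertex
rule of \citet{GS}, whose probabilistic analysis goes back to
\citet{Borgwardt} and \citet{ST}. \citet{BDKS} gave shadow rules with
at most \(n\) nondegenerate pivots on 0/1 polytopes. Each of their
pivots selects an edge of exactly optimal ratio. An augmentation
oracle does not do this, and finding such an edge by bisection costs a
number of calls proportional to the bit length of the objective. We
follow a longer path on which each pivot is cheap to find.

Our probabilistic tools are adapted from known ones. These are the
isolation lemma \citep{MVV,BV}, its extension to several near-optimal
solutions \citep{RT}, and the argument of \citet{BRV} for the
\(O(n^{2})\) bound on the smoothed number of Pareto optima. To replace
\(n\) by \(k\) we use exponential tails, as is done in online learning
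\citep{KV,NB}. Our randomized lower bound hides a sequence of random
directions, in the spirit of \citet{Nemirovski}, and uses rounding
steps in the style of \citet{BF} and \citet{AS}.

\subsection*{Contribution}

Our main contribution is a reduction from optimization to augmentation
whose cost grows with the square root of the number of bits. In the
summary below, all upper bounds are on the expected number of calls,
and \(\Ot\) hides powers of \(\log n\) and of the logarithm of the
number of bits.

\begin{enumerate}
\item \emph{Lazy shadow algorithm.}
  We minimize any integer-valued \(f\) with
  \(f(x_{0})-\min f\leq 2^{L}\) using \(\Ot(k\min\{\sqrt{L},k\})\)
  calls to Oracle~\ref{ora:aug}. Geometric scaling gives \(O(kL)\).

\item \emph{Subquadratic linear optimization.}
  Every rational linear objective can be minimized with
  \(O((n\log n)^{3/2})\) calls, and with
  \(\Ot(k\min\{\sqrt{n},k\})\) calls. To our knowledge this is the
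  first subquadratic bound. For integral \(c\), our bound
  \(O(n\sqrt{\log(n\norm{\infty}{c})}\,\log n)\) improves on scaling
  once \(\log\norm{\infty}{c}\) grows faster than \(\log^{2}n\).

\item \emph{Accurate weak separation.}
  Weak separation with relative accuracy \(\delta\) takes
  \(\Ot(k\sqrt{\log(2/\delta)})\) calls, given a vertex at least as
  good as the point to be separated.

\item \emph{Lower bounds for black-box objectives.}
  For an unknown function with \(L\)-bit values on \(\{0,1\}^{n}\),
  deterministic algorithms need \(\min\{L,2^{n-1}\}\) calls.
  Randomized algorithms need \(\Omega(nL^{1/4}/\log^{2}n)\) calls for
  \(\log^{8}n\leq L\leq n^{4/3}/\log^{2}n\). These two bounds use
  nonlinear objectives and say nothing about linear ones.
\end{enumerate}

\subsection*{Outline}

Section~\ref{sec:preliminaries} fixes notation and the random weights.
We present and analyze the algorithm in Section~\ref{sec:shadow}, and
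apply it to linear objectives and weak separation in
Section~\ref{sec:linear}. Section~\ref{sec:lower} contains the lower
bounds, and Section~\ref{sec:final} discusses limitations and open
questions.

\section{Preliminaries}
\label{sec:preliminaries}

Throughout, \(n\geq 2\), and \(k\in\{1,\dots,n\}\) is a known upper
bound on the \(\ell_{1}\)-diameter of \(P\). The choice \(k=n\) is
always allowed. We write \(cx\) for the inner product, \(\log\) for
the binary logarithm, and \(f^{*}\) for the optimal value of
\eqref{eq:main}. A minimum over the empty set is \(+\infty\). The
oracle may choose among the improving vertices adversarially, based on
all calls made so far.

After complementing coordinates we may assume \(x_{0}=0\), so that
every vertex has at most \(k\) ones. We assume that \(f\) is not
constant, as otherwise our algorithm stops after one call. Let
\[
  \Delta\coloneqq\{f(x)-f(y)\mid x,y\in X,\ f(x)>f(y)\}.
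\]
The \emph{number of scales} of \(f\), denoted by \(\ell\), is the
number of integers \(s\) for which \([2^{s},2^{s+1})\) meets
\(\Delta\). It appears only in the analysis.

Let \(r\coloneqq\lceil\log(n/k)\rceil\) and \(H\coloneqq r+2\). Thus
\(H=O(\log n)\), and \(H=2\) for \(k=n\). Given a power of two \(Q\),
we draw the \emph{random weights} \(g_{i}\coloneqq I_{i}+U_{i}\) for
\(i=1,\dots,n\), where all \(I_{i}\) and \(U_{i}\) are independent,
\(U_{i}\) is uniform on \(\{0,1/Q,\dots,(Q-1)/Q\}\), and
\(I_{i}\in\{1,\dots,r+1\}\) satisfies
\[
  \Pr[I_{i}\leq j]=2^{j-1-r},\qquad j=1,\dots,r+1.
\]
Then \(1\leq g_{i}<H\), and so \(1\leq gx<kH\) for every vertex
\(x\neq 0\).

An interval of length \(2\eta\) with \(\eta\geq 1/Q\) contains at most
\(3\eta Q\) multiples of \(1/Q\). Hence for all \(\tau\in\R\),
\begin{align}
  \label{eq:flat}
  \Pr[\abs{g_{i}-\tau}\leq\eta]&\leq 3\eta
  &&\text{if } \eta\geq 1/Q,\\
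  \label{eq:hazard}
  \Pr[\abs{g_{i}-\tau}\leq\eta]
  &\leq 6\eta\bigl(\Pr[g_{i}<\tau]+k/n\bigr)
  &&\text{if } 1/Q\leq\eta\leq 1.
\end{align}
To see \eqref{eq:hazard}, note that a possible value of \(g_{i}\) in
the interval has integer part \(j\leq\lfloor\tau\rfloor+1\) and
probability \(\Pr[I_{i}=j]/Q\). For \(j\leq 2\) we have
\(\Pr[I_{i}=j]\leq 2^{-r}\leq k/n\). For \(j\geq 3\) we have
\(\Pr[I_{i}=j]=2\Pr[I_{i}\leq j-2]\leq 2\Pr[g_{i}<\tau]\).

\section{Lazy Shadow Algorithm}
\label{sec:shadow}

Algorithm~\ref{alg:shadow} increases the multiplier of \(f\) from
\(t_{0}\) to \(2^{\Lambda}t_{0}\) along a fine grid. Let \(B\) be the
least power of two with \(B\geq 36\Lambda(nkH)^{2}\), let
\(J\coloneqq B\Lambda\), and let \(Q\) be the least power of two with
\(Q\geq J\). For \(0\leq j\leq J\) write \(j=sB+b\) with
\(0\leq b<B\), and put
\[
  t_{j}\coloneqq 2^{s}(1+b/B)\,t_{0},
  \qquad
  f_{j}(x)\coloneqq t_{j}f(x)+gx.
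\]
We use two properties of the grid:
\begin{equation}
  \label{eq:grid}
  0<t_{j+1}-t_{j}\leq\frac{t_{j}}{B},
  \qquad\text{and}\qquad
  \sum_{j\colon t_{j}\leq t}t_{j}\leq 2Bt
  \quad\text{for all } t>0.
\end{equation}
The second holds because \(t_{j+B}=2t_{j}\). The grid is only ever
searched by bisection, so its size enters the cost through
\(\log J=O(\log(n\Lambda))\).

\begin{algorithm}
  \caption{Lazy Shadow Algorithm}
  \label{alg:shadow}
  \begin{algorithmic}[1]
    \REQUIRE start vertex \(x_{0}=0\), augmentation oracle \(\AUG\),
      diameter bound \(k\), initial multiplier \(t_{0}>0\),
      number of doublings \(\Lambda\)
    \ENSURE vertex \(x\in X\)
    \STATE\label{line:start}
      draw fresh random weights \(g\); \
      \(x\leftarrow x_{0}\); \ \(j\leftarrow 0\)
    \WHILE{\(\AUG(f_{J},x)\neq x\)}
      \STATE\label{line:search}
        \(j\leftarrow\min\{i\mid j<i\leq J,\ \AUG(f_{i},x)\neq x\}\)
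        \COMMENT{Binary search}
      \STATE\label{line:move}
        \(x\leftarrow\AUG(f_{j},x)\)
      \IF{\(\AUG(f_{j},x)\neq x\)}
        \STATE\label{line:restart}
          go to Line~\ref{line:start}
          \COMMENT{Restart}
      \ENDIF
    \ENDWHILE
    \RETURN \(x\)
  \end{algorithmic}
\end{algorithm}

We call the part of a run that uses one draw of \(g\) an
\emph{attempt}, and an iteration of the loop that does not end in a
restart a \emph{pivot}.

\begin{theorem}
  \label{thm:main}
  Let \(f\colon X\to\R\) have \(\ell\) scales, let \(\Lambda\geq 1\)
  be an integer, and let \(t_{0}>0\) satisfy
  \(t_{0}(f(x_{0})-f^{*})\leq 1\). Then, for every augmentation
  oracle, Algorithm~\ref{alg:shadow} terminates with probability one
  and returns a vertex \(x\) with
  \[
    f(x)-f^{*}<\frac{kH}{2^{\Lambda}t_{0}}.
  \]
  The expected number of oracle calls is
  \[
    O\Bigl(k\,\min\bigl\{\sqrt{H\Lambda},\ \sqrt{H\ell},\ kH\bigr\}
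    \,\log(n\Lambda)\Bigr).
  \]
\end{theorem}

The proof needs two lemmas on the random weights. The first is a form
of the isolation lemma. Given \(\varphi\colon X\to\R\), we call a
vertex \emph{\(\eta\)-optimal} for \(\varphi+g\) if its value exceeds
the minimum of \(\varphi(x)+gx\) by at most \(\eta\).

\begin{lemma}
  \label{lem:isolation}
  Let \(\varphi\colon X\to\R\) and \(\eta\geq 1/Q\) be fixed.
  \begin{enumerate}
  \item\label{item:two}
    The probability that \(\varphi+g\) has two distinct
    \(\eta\)-optimal vertices is at most \(12k\eta\).
  \item\label{item:three}
    The probability that it has three distinct \(\eta\)-optimal
    vertices is at most \(18n^{2}\eta^{2}\).
  \end{enumerate}
\end{lemma}
\begin{proof}
For \ref{item:two} we may assume \(\eta\leq 1\). The threshold
\[
  \tau_{i}\coloneqq
  \min_{x\in X,\,x_{i}=0}\bigl(\varphi(x)+gx\bigr)
  -\min_{x\in X,\,x_{i}=1}\bigl(\varphi(x)+gx-g_{i}\bigr)
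\]
does not depend on \(g_{i}\). If two \(\eta\)-optimal vertices differ
in coordinate \(i\), then \(\abs{g_{i}-\tau_{i}}\leq\eta\). If
\(g_{i}<\tau_{i}\), then every minimizer has a one in coordinate
\(i\), so this happens for at most \(k\) indices at a time. Applying
\eqref{eq:hazard} conditionally on the other weights gives
\begin{equation}
  \label{eq:sum-hazard}
  \sum_{i=1}^{n}\Pr[\abs{g_{i}-\tau_{i}}\leq\eta]
  \leq 6\eta\Bigl(\sum_{i=1}^{n}\Pr[g_{i}<\tau_{i}]+k\Bigr)
  \leq 12k\eta.
\end{equation}

For \ref{item:three}, observe that three distinct 0/1 vectors show
three distinct patterns on some pair of coordinates \(i,i'\). Indeed,
take a coordinate that separates one of the vectors from the other
two, and a coordinate that separates those two. Fix such a pair and
three patterns, and condition on all other weights. For each pattern
\((p,p')\) that occurs in \(X\), the minimum of \(\varphi+g\) over the
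vertices with this pattern is a constant plus \(pg_{i}+p'g_{i'}\).
Among any three patterns, two differ only in coordinate \(i\) and two
differ only in coordinate \(i'\). So if the three minima are within
\(\eta\) of each other, then \(g_{i}\) and \(g_{i'}\) are each within
\(\eta\) of a fixed number. By \eqref{eq:flat} this has probability at
most \(9\eta^{2}\). There are at most \(n^{2}/2\) pairs, and four
triples of patterns for each.
\end{proof}

The second lemma follows the argument of \citet{BRV}, with
\eqref{eq:hazard} in place of a bound on the density. It is needed
only for the term \(kH\) in Theorem~\ref{thm:main}. For \(z\geq 0\)
let \(\mu(z)\coloneqq\min\{f(x)\mid x\in X,\ gx\leq z\}\). We call a
positive multiple \(z\) of \(1/Q\) a \emph{record} if
\(\mu(z)<\mu(z-1/Q)\).

\begin{lemma}
  \label{lem:records}
  The expected number of records is at most \(12k^{2}H\).
\end{lemma}
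\begin{proof}
Fix a positive multiple \(z\) of \(1/Q\), and let
\(z'\coloneqq z-1/Q\). With all minima ranging over \(X\), define
\[
  \mu_{i}\coloneqq\min\{f(x)\mid x_{i}=0,\ gx\leq z'\},
  \qquad
  \tau_{i}\coloneqq z-\min\{gy-g_{i}\mid y_{i}=1,\ f(y)<\mu_{i}\}.
\]
Neither depends on \(g_{i}\).

Suppose that \(z\) is a record. Let \(x\) attain \(\mu(z')\), and let
\(y\) satisfy \(gy=z\) and \(f(y)<f(x)\). Since \(gy>gx\) and the
weights are positive, there is an \(i\) with \(y_{i}=1\) and
\(x_{i}=0\). Then \(\mu_{i}=\mu(z')\). Every vertex of smaller value
has weight at least \(z\), and \(y\) has weight exactly \(z\). Hence
\(g_{i}=\tau_{i}\).

On the other hand, if \(g_{i}<\tau_{i}\), then some vertex of weight
at most \(z'\) has value below \(\mu_{i}\). Then every vertex
attaining \(\mu(z')\) has a one in coordinate \(i\), so this happens
for at most \(k\) indices at a time. Thus \eqref{eq:sum-hazard} holds
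for these thresholds with \(\eta=1/Q\), and \(z\) is a record with
probability at most \(12k/Q\). Records are smaller than \(kH\), which
leaves at most \(kHQ\) candidates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first prove correctness. Whenever the loop condition is tested,
\(x\) minimizes \(f_{j}\). Initially this holds because
\(t_{0}(f(x_{0})-f(y))\leq 1\leq gy\) for every vertex \(y\neq 0\).
Later it holds because the algorithm restarts otherwise. The set of
all \(t\) for which \(x\) minimizes \(tf+g\) is an interval, being the
solution set of linear inequalities in \(t\). So binary search finds
the index in Line~\ref{line:search}, and an iteration takes at most
\(\lceil\log J\rceil+3\) calls. The output \(x\) minimizes \(f_{J}\).
For a minimizer \(x^{*}\) of \(f\) this gives
\(t_{J}(f(x)-f^{*})\leq gx^{*}-gx<kH\), which is the claimed accuracy.

Next we look at a single iteration. Let \(j+1\) be the index found in
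Line~\ref{line:search}, so that the current vertex \(x\) minimizes
\(f_{j}\) but not \(f_{j+1}\). Let \(y\) be \emph{any} vertex with
\(f_{j+1}(y)<f_{j+1}(x)\), and put
\[
  a\coloneqq f(x)-f(y),\qquad \gamma\coloneqq gy-gx.
\]
The two conditions on \(x\) and \(y\) say that
\(t_{j}a\leq\gamma<t_{j+1}a\). In particular \(a>0\) and
\(\gamma>0\), and by \eqref{eq:grid},
\begin{equation}
  \label{eq:near-tie}
  0\leq f_{j}(y)-f_{j}(x)=\gamma-t_{j}a
  <\frac{t_{j}a}{B}\leq\frac{\gamma}{B}<\frac{kH}{B}.
\end{equation}

If the iteration ends in a restart, then there are at least two such
vertices \(y\). Together with \(x\), they form three vertices that are
\((kH/B)\)-optimal for \(f_{j}\). By
Lemma~\ref{lem:isolation}\ref{item:three} and a union bound over
\(0\leq j<J\), an attempt ends in a restart with probability at most
\begin{equation}
  \label{eq:restart}
  J\cdot 18n^{2}\Bigl(\frac{kH}{B}\Bigr)^{2}
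  =\frac{18\Lambda(nkH)^{2}}{B}\leq\frac{1}{2}.
\end{equation}

Now we bound the number \(N\) of pivots in an attempt. Fix
\(\theta>0\), and call a pivot \emph{long} if its increase \(\gamma\)
exceeds \(\theta\), and \emph{short} otherwise. The increases are
positive and add up to less than \(kH\). Hence there are at most
\(kH/\theta\) long pivots.

For the short pivots, let \(a_{j}\) be the largest \(a\in\Delta\) with
\(t_{j}a\leq\theta\), or zero if there is none. This number does not
depend on \(g\). There is at most one pivot from index \(j\) to index
\(j+1\). If it is short, then \(t_{j}a\leq\gamma\leq\theta\), and so
\(a\leq a_{j}\). By \eqref{eq:near-tie}, \(f_{j}\) then has two
\(\eta_{j}\)-optimal vertices, where
\(\eta_{j}\coloneqq t_{j}a_{j}/B+1/Q\).
Lemma~\ref{lem:isolation}\ref{item:two} and \(Q\geq J\) bound the
expected number of short pivots by
\[
  12k\sum_{j<J}\eta_{j}
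  \leq 12k+\frac{12k}{B}\sum_{j<J}t_{j}a_{j}.
\]
We estimate the last sum in two ways. Every term is at most
\(\theta\), so the sum is at most \(B\Lambda\theta\). Alternatively,
group the nonzero terms by the integer \(s\) with
\(2^{s}\leq a_{j}<2^{s+1}\). There are at most \(\ell\) groups. Within
a group we have \(t_{j}\leq\theta/2^{s}\), so by \eqref{eq:grid} it
contributes at most \(2^{s+1}\cdot 2B\theta/2^{s}=4B\theta\). With
\(\lambda\coloneqq\min\{\Lambda,4\ell\}\) and
\(\theta\coloneqq\sqrt{H/(12\lambda)}\) we obtain
\[
  \mathbb{E}[N]\leq\frac{kH}{\theta}+12k\lambda\theta+12k
  =2k\sqrt{12H\lambda}+12k.
\]

Moreover, the vertex \(y\neq 0\) reached by a pivot minimizes \(tf+g\)
for some \(t>0\). So every vertex of smaller weight has a larger value
of \(f\), and \(gy\) is a record. Different pivots of an attempt reach
different weights. Therefore \(\mathbb{E}[N]\leq 12k^{2}H\) by
Lemma~\ref{lem:records}.

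All events used above depend on \(g\) alone, so the estimates hold for
every oracle, and conditionally on all earlier attempts. An attempt
makes at most \((N+1)(\lceil\log J\rceil+3)\) calls. By
\eqref{eq:restart}, the \(i\)-th attempt is started with probability
at most \(2^{1-i}\). Summing over \(i\) finishes the proof.
\end{proof}

For an integer-valued objective an error below one is no error at all.
Taking \(t_{0}=2^{-L}\) and \(\Lambda=L+\lceil\log(kH)\rceil\) gives
the following.

\begin{corollary}
  \label{cor:integer}
  Let \(f\colon X\to\mathbb{Z}\) satisfy \(f(x_{0})-f^{*}\leq 2^{L}\)
  for a given integer \(L\geq 1\). Then Algorithm~\ref{alg:shadow}
  finds a minimizer of \(f\) with an expected number of
  \[
    O\Bigl(k\,\min\bigl\{\sqrt{H(L+\log(kH))},\ kH\bigr\}
    \,\log(nL)\Bigr)
  \]
  calls to Oracle~\ref{ora:aug}. In particular,
  \(O(n^{2}\log(nL))\) calls suffice.
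\end{corollary}

\section{Linear Optimization through Augmentation}
\label{sec:linear}

In this section \(f(x)=cx\), so that every call of
Algorithm~\ref{alg:shadow} has a linear objective.

\subsection{Exact Optimization}

A linear function has few scales, no matter how large its coefficients
are. This is a variant of a lemma of Goemans, reported by
\citet{Radzik}. We include the proof to obtain the dependence on
\(k\).

\begin{lemma}
  \label{lem:scales}
  Every linear function on \(X\) has \(\ell=O(n\log(2k))\) scales.
\end{lemma}
\begin{proof}
Among the \(\ell\) exponents \(s\), some \(m\geq\ell/2\) have the same
parity. For each of these choose a difference \(d\) of two vertices
with \(2^{s}\leq cd<2^{s+1}\). In increasing order, these vectors
satisfy \(cd_{i+1}>2cd_{i}>0\), so their \(2^{m}\) subset sums are
distinct. The sums are integer vectors of \(\ell_{1}\)-norm at most
\(mk\), whence
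\[
  2^{m}\leq 2^{n}\binom{mk+n}{n}\leq\bigl(2e(1+mk/n)\bigr)^{n}.
\]
Thus \(u\coloneqq m/n\) satisfies \(2^{u}\leq 2ek(1+u)\), which
implies \(u=O(\log(2k))\).
\end{proof}

We also recall the following preprocessing step.

\begin{lemma}[\citealp{FT}]
  \label{lem:FT}
  Given \(c\in\mathbb{Q}^{n}\) and \(k\leq n\), one can compute in
  strongly polynomial time a vector \(\bar{c}\in\mathbb{Z}^{n}\) with
  \(\norm{\infty}{\bar{c}}\leq 2^{4n^{3}}(k+1)^{n(n+2)}\), such that
  \(\bar{c}d\) and \(cd\) have the same sign for all
  \(d\in\mathbb{Z}^{n}\) with \(\norm{1}{d}\leq k\).
\end{lemma}

\begin{theorem}
  \label{thm:linear}
  Let \(P\subseteq\R^{n}\) be a 0/1 polytope of \(\ell_{1}\)-diameter
  at most \(k\), given by one vertex and a linear augmentation oracle.
  There is a randomized algorithm that for every nonzero
  \(c\in\mathbb{Q}^{n}\) returns a vertex minimizing \(cx\), with an
  expected number of
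  \begin{equation}
    \label{eq:rational}
    O\Bigl(k\,\min\bigl\{\sqrt{Hn\log(2k)},\ kH\bigr\}\,\log n\Bigr)
  \end{equation}
  oracle calls. If \(c\) is integral, the expected number of calls is
  also
  \begin{equation}
    \label{eq:integral}
    O\Bigl(k\sqrt{H\log(2k\norm{\infty}{c})}\,\log n\Bigr).
  \end{equation}
  For \(k=n\) these bounds give \(O((n\log n)^{3/2})\) and
  \(O(n\sqrt{\log(n\norm{\infty}{c})}\,\log n)\).
\end{theorem}
\begin{proof}
Unless \(c\) is integral with \(\log\norm{\infty}{c}\leq n^{3}\),
replace it by the vector \(\bar{c}\) of Lemma~\ref{lem:FT}, which has
the same minimizers. The objective is now integral, and any two of its
values on \(X\) differ by at most a known number
\(C=2^{O(n^{3})}\). Run Algorithm~\ref{alg:shadow} with \(t_{0}=1/C\)
and \(\Lambda=\lceil\log(kHC)\rceil=O(n^{3})\). By
Theorem~\ref{thm:main} the error is less than one, so the output is
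optimal. As \(\log(n\Lambda)=O(\log n)\), Theorem~\ref{thm:main} and
Lemma~\ref{lem:scales} give \eqref{eq:rational}.

Let \(c\) be integral. If it was not replaced, then \(\Delta\)
consists of integers between \(1\) and \(k\norm{\infty}{c}\). Hence
\(\ell\leq\log(2k\norm{\infty}{c})\), which gives
\eqref{eq:integral}. If it was replaced, then
\(\log\norm{\infty}{c}>n^{3}\geq n\log(2k)\), and \eqref{eq:integral}
follows from \eqref{eq:rational}.
\end{proof}

After the preprocessing, all numbers have \(O(n^{3})\) bits. The
reduction therefore runs in expected strongly polynomial time.

\begin{remark}[Conditional gradient algorithms]
  Theorem~\ref{thm:linear} implements an exact linear optimization
  oracle. So over a 0/1 polytope, any conditional gradient algorithm
  with rational queries runs unchanged on an augmentation oracle,
  whether or not a lazy variant of it is known. Each linear
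  optimization step costs \(\Ot(k\min\{\sqrt{n},k\})\) calls in
  expectation, in place of the \(O(kn^{3})\) quoted in
  \citet[Section~6]{BPZ}.
\end{remark}

\subsection{Weak Separation}

The weak separation oracle \(\LPsep(c,x,\Phi,K)\) of \citet{BPZ}
receives \(c\in\R^{n}\), a point \(x\in P\), a value \(\Phi>0\) and an
accuracy \(K\geq 1\). It has to return a vertex \(y\) with
\(c(x-y)>\Phi/K\), or to assert correctly that \(c(x-z)\leq\Phi\) for
all \(z\in P\). Write \(1/K=1-\delta\). Their implementation starts
from a vertex \(x_{0}\) with \(cx_{0}\leq cx\) and uses on the order
of \(k\log(1/\delta)\) augmentation calls. For small \(\delta\) we can
do better.

\begin{corollary}
  \label{cor:separation}
  Let \(0<\delta<1\), \(K=1/(1-\delta)\) and
  \(\Lambda=\lceil\log(kH/\delta)\rceil\). Given a vertex \(x_{0}\)
  with \(cx_{0}\leq cx\), a query \(\LPsep(c,x,\Phi,K)\) can be
  answered with an expected number of
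  \(O(k\sqrt{H\Lambda}\,\log(n\Lambda))\) augmentation calls.
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg:shadow} with \(t_{0}=1/\Phi\), adding the call
\(\AUG(f_{0},x_{0})\) at the start of each attempt. If this call
returns \(y\neq x_{0}\), then
\(c(x-y)\geq c(x_{0}-y)>\Phi\,gy\geq\Phi\), and we answer with \(y\).
Otherwise \(x_{0}\) minimizes \(f_{0}\). This was the only use of the
assumption on \(t_{0}\) in Theorem~\ref{thm:main}, so its analysis
applies. If the algorithm runs to its end, it yields a vertex \(y\)
with \(cy-cz<\delta\Phi\) for all \(z\in P\). We answer with \(y\) if
\(c(x-y)>(1-\delta)\Phi\). If not, then \(c(x-z)<\Phi\) for all
\(z\in P\).
\end{proof}

\section{Lower Bounds for Black-Box Objectives}
\label{sec:lower}

Corollary~\ref{cor:integer} uses no property of \(f\) other than the
size of its values. We now show the limits of algorithms of this
generality. In this section \(X=\{0,1\}^{n}\), and
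\(f\colon X\to\{0,1,\dots,2^{L}\}\) is unknown. We make the oracle
stronger by letting it also report the values of \(f\) at the
submitted vertex and at the returned vertex. In particular, a call
with \(t=0\) and \(w=0\) evaluates \(f\) at any point.

\subsection{Deterministic Algorithms}

A standard bisection adversary shows that without randomization the
number of calls grows linearly with the number of bits, until it is
exponential in \(n\).

\begin{proposition}
  \label{prop:deterministic}
  Every deterministic algorithm that minimizes all functions
  \(f\colon\{0,1\}^{n}\to\{0,\dots,2^{L}\}\) makes at least
  \(\min\{L,2^{n-1}\}\) calls in the worst case.
\end{proposition}
\begin{proof}
The adversary keeps a set \(V\) of points whose values are fixed, and
integers \(\alpha<\beta\). Initially \(V=\emptyset\), \(\alpha=0\) and
\(\beta=2^{L}\). It maintains that \(f\geq\beta\) on \(V\), and that
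all answers so far are correct for every extension of \(f\) by values
in \([\alpha,\beta]\).

On a call \((t,w,x)\) with \(x\notin V\), it first adds \(x\) to \(V\)
with value \(\beta\). If a point of \(V\) improves on \(x\), it
returns that point. Otherwise let \(\mu\coloneqq(\alpha+\beta)/2\). If
some \(y\notin V\) satisfies \(t\mu+wy<tf(x)+wx\), it adds \(y\) to
\(V\) with value \(\mu\), returns \(y\), and sets
\(\beta\leftarrow\mu\). If there is no such \(y\), it returns \(x\)
and sets \(\alpha\leftarrow\mu\). Each case preserves the invariant.

After fewer than \(\min\{L,2^{n-1}\}\) calls, \(\alpha<\beta\) are
still integers and at least two points lie outside \(V\). One of them
is not the output. Give it the value \(\alpha\), and give all
remaining points the value \(\beta\). Then the output is not optimal.
\end{proof}

For \(L=2^{n}\), deterministic algorithms thus need \(2^{n-1}\) calls,
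while Algorithm~\ref{alg:shadow} needs \(O(n^{3})\) in expectation.

\subsection{Randomized Algorithms}

Randomization cannot reduce the factor \(\sqrt{L}\) in
Corollary~\ref{cor:integer} to a polylogarithmic one.

\begin{theorem}
  \label{thm:lower}
  Let \(n\) be sufficiently large and
  \(\log^{8}n\leq L\leq n^{4/3}/\log^{2}n\). Suppose that a randomized
  algorithm makes at most \(T\) calls and, for every
  \(f\colon\{0,1\}^{n}\to\{0,\dots,2^{L}\}\) and every augmentation
  oracle, outputs a minimizer with probability at least \(1/2\). Then
  \[
    T=\Omega\biggl(\frac{nL^{1/4}}{\log^{2}n}\biggr).
  \]
\end{theorem}

By Markov's inequality, the same bound holds for the expected number
of calls of an algorithm that never errs.

The hard function is a sum of independent random functions on disjoint
blocks of coordinates. Each block has \(N\) levels, and the oracle
will advance by one level in one block per call. The point of the
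construction is that \(N\) can be much larger than the dimension \(m\)
of a block. We set
\begin{gather*}
  q\coloneqq\lfloor\sqrt{L}\rfloor,\qquad
  m\coloneqq\lceil 6q^{3/2}\ln q\rceil,\qquad
  h\coloneqq\Bigl\lfloor\frac{q}{6\log n}\Bigr\rfloor,\qquad
  N\coloneqq(q-1)h+1,\\
  p\coloneqq\lfloor n/m\rfloor,\qquad
  \rho\coloneqq n^{-3},\qquad
  M\coloneqq n^{3}+1,
\end{gather*}
where \(p\) is the number of blocks. For large \(n\), the range of
\(L\) ensures that \(p\geq 1\), \(h\geq 1\), and
\begin{equation}
  \label{eq:parameters}
  e^{-q^{2}/(2m)}\leq\rho,\qquad
  \rho^{h}\geq 2^{-q/2},\qquad
  pM^{N}\leq 2^{L},\qquad
  pN\leq n\sqrt{q}\leq n^{4/3}.
\end{equation}
Moreover \(pN=\Omega(nL^{1/4}/\log^{2}n)\). We will show that
\(T\geq pN\).

\paragraph{One block.}
After an affine change of variables, a block is \(\{\pm 1\}^{m}\).
Draw \(u_{1},\dots,u_{q}\in\{\pm 1\}^{m}\) independently and
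uniformly. For \(1\leq i\leq q\) put
\[
  \psi_{i}(z)\coloneqq\ln\sum_{l=1}^{i}e^{-u_{l}z/q},
  \qquad
  \beta_{i}\coloneqq-11-\frac{130\,i}{q},
  \qquad
  D_{i}\coloneqq\{y\in\{\pm 1\}^{m}\mid\psi_{i}(y)\leq\beta_{i}\}.
\]
Then \(D_{1}\supseteq\dots\supseteq D_{q}\). By the definition of
\(D_{i}\), and by Hoeffding's inequality with \eqref{eq:parameters},
\begin{equation}
  \label{eq:far}
  u_{i}y\geq 11q\ \text{ for all } y\in D_{i},
  \qquad
  \Pr[u_{i}z>q]\leq\rho\ \text{ for each fixed } z\in[-1,1]^{m}.
\end{equation}

Independently for each \(i<q\), let
\(R_{i,0}\coloneqq\{\pm 1\}^{m}\), and for \(1\leq s<h\) obtain
\(R_{i,s}\) from \(R_{i,s-1}\) by keeping every point independently
with probability \(\rho\). The \emph{levels} are the sets
\[
  Z_{0}\coloneqq\{\pm 1\}^{m},
  \qquad
  Z_{1+(i-1)h+s}\coloneqq D_{i}\cap R_{i,s}
  \quad(1\leq i<q,\ 0\leq s<h),
  \qquad
  Z_{N}\coloneqq D_{q}.
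\]
Finally, draw \(\xi_{1},\dots,\xi_{N}\) independently and uniformly
from \(\{1,\dots,M-1\}\), and let
\(v_{j}\coloneqq M^{N}-\sum_{l=1}^{j}\xi_{l}M^{N-l}\). These are
strictly decreasing positive integers with \(v_{j}-v_{N}<M^{N-j}\).
Define
\[
  \varphi_{j}(y)\coloneqq\min\{v_{l}\mid l\leq j,\ y\in Z_{l}\},
  \qquad
  \varphi\coloneqq\varphi_{N+1}\coloneqq\varphi_{N}.
\]
The objective \(f\) is the sum of \(p\) independent copies of
\(\varphi\), one for each block. By \eqref{eq:parameters} its values
lie in the required range.

The \emph{data up to level \(j\)} consists of
\(\xi_{1},\dots,\xi_{j}\) and of those \(u_{i}\) and \(R_{i,s}\) that
occur in the definition of \(Z_{0},\dots,Z_{j}\). It determines
\(\varphi_{j}\).

We first prove a deterministic lemma. Together with \eqref{eq:far}, it
will show that in a given direction, exponentially many points of
\(D_{i}\) are at least as good as the best point of \(D_{i+1}\).

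\begin{lemma}
  \label{lem:rounding}
  Let \(1\leq i\leq q\), \(w\in\R^{m}\) and \(\beta\in\R\). Suppose
  that \(y^{*}\in\{\pm 1\}^{m}\) and \(z^{*}\in[-1,1]^{m}\) satisfy
  \[
    \psi_{i}(y^{*})\leq\beta,\qquad
    \psi_{i}(z^{*})\leq\beta,\qquad
    wz^{*}\leq wy^{*},\qquad
    \norm{1}{z^{*}-y^{*}}\geq 10q.
  \]
  Then at least \(2^{q}\) points \(y\in\{\pm 1\}^{m}\) satisfy
  \(wy\leq wy^{*}\) and \(\psi_{i}(y)\leq\beta+130/q\).
\end{lemma}
\begin{proof}
The first and second derivatives of \(\psi_{i}\) in a direction \(d\)
are the mean and the variance of the numbers \(-u_{l}d/q\) under some
probability distribution on \(l\). Hence \(\psi_{i}\) is convex, and
\begin{equation}
  \label{eq:smooth}
  \psi_{i}(z+d)-\psi_{i}(z)\leq
  \min\biggl\{\frac{\norm{1}{d}}{q},\
  \nabla\psi_{i}(z)d+\frac{\norm{1}{d}^{2}}{2q^{2}}\biggr\}.
\end{equation}
Call a coordinate \emph{fractional} if it lies in \((-1,1)\).

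Let \(z^{0}\) be the point on the segment from \(y^{*}\) to \(z^{*}\)
with \(\norm{1}{z^{0}-y^{*}}=10q\). The distance
\(\norm{1}{z-y^{*}}\) is an affine function of \(z\in[-1,1]^{m}\). So
the points of the cube that agree with \(z^{0}\) in this distance and
in the values of \(w,u_{1},\dots,u_{i}\) form a polytope. A vertex
\(z^{1}\) of it has at most \(i+2\leq 2q\) fractional coordinates.
Consequently \(z^{1}\) equals \(-y^{*}\) in at least \(3q\) and at
most \(5q\) coordinates. The midpoint \(z\coloneqq(z^{1}+y^{*})/2\)
thus has at least \(3q\) zeros and at most \(7q\) fractional
coordinates. It satisfies \(wz\leq wy^{*}\), and
\(\psi_{i}(z)\leq\beta\) by convexity.

We round \(z\) by moves of the following kind. Choose three fractional
coordinates and a nonzero vector \(d\) supported on them with \(wd=0\)
and \(\nabla\psi_{i}(z)d=0\). Then move \(z\) along \(d\) until one of
the three reaches \(\pm 1\). The displacement has \(\ell_{1}\)-norm at
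most \(6\), so by \eqref{eq:smooth} a move increases \(\psi_{i}\) by
at most \(18/q^{2}\). After at most \(7q\) moves, at most two
fractional coordinates remain. We round them so that \(wz\) does not
increase, which increases \(\psi_{i}\) by at most \(4/q\). The total
increase is at most \(130/q\).

For the first \(q\) moves we use disjoint triples of zeros, and we
scale \(d\) so that \(\norm{\infty}{d}=1\). Then \(z+d\) and \(z-d\)
are both valid outcomes of the move, and in some coordinate one of
them is \(+1\) and the other is \(-1\). Such a coordinate never
changes again. So the \(2^{q}\) sequences of choices lead to distinct
points.
\end{proof}

Let \(\mathcal{E}\) be the event that in every block the following two
statements hold: the set \(D_{q}\) is nonempty, and for all \(i<q\),
every intersection of \(D_{i}\) with a closed halfspace that has at
least \(2^{q}\) points meets \(R_{i,h-1}\).

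\begin{lemma}
  \label{lem:event}
  The event \(\mathcal{E}\) has probability \(1-o(1)\).
\end{lemma}
\begin{proof}
Let \(y\) be the coordinatewise sign of \(u_{1}+\dots+u_{q}\), with
zeros replaced by \(+1\). By symmetry and Khintchine's inequality,
\(u_{l}y\) is a sum of \(m\) independent signs, each of mean at least
\(1/\sqrt{2q}\). By Hoeffding's inequality,
\(u_{l}y\geq m/\sqrt{8q}\) holds for all \(l\), except with
probability at most \(qe^{-m/(16q)}\). In that case
\(\psi_{q}(y)\leq\ln q-m/(q\sqrt{8q})\leq-\ln q\leq\beta_{q}\) for
large \(n\).

By the Sauer--Shelah lemma, halfspaces cut at most \(2^{(m+1)^{2}}\)
different subsets out of \(\{\pm 1\}^{m}\). Given
\(u_{1},\dots,u_{q}\), the points belong to \(R_{i,h-1}\)
independently, each with probability at least \(2^{-q/2}\). So the
second statement fails in a block with probability at most
\(q\,2^{(m+1)^{2}}\exp(-2^{q/2})\). Since
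\(q\geq\lfloor\log^{4}n\rfloor\) and \(q\leq m\leq n\), both failure
probabilities are \(o(1/n)\).
\end{proof}

Consider the restriction \((t,w,x)\) of a call to one block, and a
level \(j\leq N\). Put \(\zeta\coloneqq t\varphi_{j}(x)+wx\). The
\emph{candidate at level \(j\)} is the lexicographically first \(y\)
with \(t\varphi_{j+1}(y)+wy<\zeta\), if there is one. We say that the
call is \emph{faithful at level \(j\)} if
\begin{enumerate}[label=(\alph*)]
\item\label{item:a}
  \(\varphi(x)=\varphi_{j}(x)\);
\item\label{item:b}
  the candidate \(y\), if it exists, satisfies
  \(\varphi(y)=\varphi_{j+1}(y)\);
\item\label{item:c}
  if there is no candidate, then \(t\varphi(y)+wy\geq\zeta\) for all
  \(y\).
\end{enumerate}
Every call is faithful at level \(N\).

\begin{lemma}
  \label{lem:faithful}
  Let \(j<N\). Suppose that \((t,w,x)\) is determined by the data of
  the block up to level \(j\) and by randomness independent of the
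  block. Then the probability that \(\mathcal{E}\) holds and the call
  is not faithful at level \(j\) is at most \(6\rho\).
\end{lemma}
\begin{proof}
Fix the outside randomness. The levels after \(D_{i}\cap R_{i,s}\) are
contained in \(D_{i+1}\cup R_{i,s+1}\), where
\(R_{i,h}\coloneqq\emptyset\), and the levels after \(Z_{0}\) are
contained in \(D_{1}\). So by \eqref{eq:far}, a point determined by
the data up to some level lies in a later level with probability at
most \(2\rho\). We apply this to \(x\) at level \(j\) and to the
candidate at level \(j+1\). Thus \ref{item:a} and \ref{item:b} each
fail with probability at most \(2\rho\).

Condition \ref{item:c} is trivial for \(j+1=N\), so let
\(Z_{j+1}=D_{i}\cap R_{i,s}\) with \(i<q\). Let \(z^{*}\) minimize
\(wz\) over \(\{z\in[-1,1]^{m}\mid\psi_{i}(z)\leq\beta_{i+1}\}\), with
a fixed rule for ties and \(z^{*}\coloneqq 0\) if the set is empty.
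The point \(z^{*}\) is independent of \(u_{i+1}\). Hence
\(u_{i+1}z^{*}\leq q\), except with probability \(\rho\). Assume this
inequality and \(\mathcal{E}\).

Every \(y^{*}\in D_{i+1}\) has
\(\psi_{i}(y^{*})\leq\psi_{i+1}(y^{*})\leq\beta_{i+1}\), and therefore
\(wz^{*}\leq wy^{*}\). By \eqref{eq:far} it also satisfies
\(\norm{1}{y^{*}-z^{*}}\geq u_{i+1}(y^{*}-z^{*})\geq 10q\). As
\(\beta_{i+1}+130/q=\beta_{i}\), Lemma~\ref{lem:rounding} provides
\(2^{q}\) points of \(D_{i}\) in the halfspace \(wy\leq wy^{*}\). By
\(\mathcal{E}\), this halfspace contains a point of
\(D_{i}\cap R_{i,h-1}\subseteq Z_{j+1}\). All levels after \(Z_{j+1}\)
are contained in \(Z_{j+1}\cup D_{i+1}\). We conclude that
\[
  wy\geq W\coloneqq\min_{y'\in Z_{j+1}}wy'
  \qquad\text{for all } y\in Z_{l} \text{ with } l\geq j+1.
\]

Now suppose that \ref{item:c} fails. A point \(y\) with
\(t\varphi(y)+wy<\zeta\) must lie in a level after \(Z_{j+1}\),
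because there is no candidate. For the same reason no point of
\(Z_{j+1}\) satisfies \(tv_{j+1}+wy<\zeta\). Hence
\(tv_{N}+W<\zeta\leq tv_{j+1}+W\). It follows that \(t>0\) and
\[
  v_{j+1}-M^{N-j-1}<\frac{\zeta-W}{t}\leq v_{j+1}.
\]
The middle term does not depend on \(\xi_{j+1}\), whereas the possible
values of \(v_{j+1}\) are spaced \(M^{N-j-1}\) apart. So at most one
value of \(\xi_{j+1}\) satisfies these inequalities, and they hold
with probability at most \(1/(M-1)=\rho\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume \(T<pN\), and fix the random bits of the algorithm. We let it
make exactly \(T\) calls, continuing arbitrarily if it receives
inconsistent answers. We then add one last call that evaluates its
output.

We run the algorithm against the following \emph{simulation}, which
keeps a level \(j_{b}\) for every block \(b\), initially zero. On a
call \((t,w,x)\), the simulation selects the first block \(b\) that
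has a candidate at level \(j_{b}\). It returns \(x\) with this block
replaced by the candidate, and increases \(j_{b}\) by one unless
\(j_{b}=N\). If no block has a candidate, it improves the linear term
on the \(n-pm\) coordinates outside the blocks if possible, and
otherwise returns \(x\). The reported value of \(x\) is the sum of the
functions \(\varphi_{j_{b}}\) of the blocks with the levels before the
call. The reported value of the answer is the same sum with the levels
after the call.

Since \(f\) is a sum over blocks, an improving point exists exactly
when one exists within a single block or within the remaining
coordinates. So if a call is faithful in every block \(b\) at its
current level \(j_{b}\), then the simulation gives a correct answer
with correct values.

We claim that, with probability \(1-o(1)\), the event \(\mathcal{E}\)
holds and all calls are faithful in this sense. Fix a block \(b\) and
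a level \(j<N\). Consider the modified simulation that never selects
block \(b\) once \(j_{b}=j\). Its run depends on block \(b\) only
through the data up to level \(j\), so Lemma~\ref{lem:faithful}
applies to each of its \(T+1\) calls. The two simulations give the
same answers until the original one moves block \(b\) beyond level
\(j\). Hence every call that the original simulation receives while
\(j_{b}=j\), including the call that triggers this move, is also a
call in the modified run. A union bound over \(b\), \(j\) and the
calls shows that the claim fails with probability at most
\[
  1-\Pr[\mathcal{E}]+pN\cdot(T+1)\cdot 6\rho
  \leq o(1)+6n^{8/3}n^{-3}=o(1).
\]

Suppose that the event of the claim holds. Each call increases at most
one level by one, and \(T<pN\). So before the last call some block has
\(j_{b}<N\). By \ref{item:a}, the output has value at least
\(v_{j_{b}}>v_{N}\) in this block. As \(Z_{N}\neq\emptyset\), the
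output is not a minimizer.

Finally, let the actual oracle follow the simulation as long as its
answers are correct, and answer in any correct way from then on. This
is a valid oracle, and its definition does not involve the random bits
of the algorithm. Against it the algorithm succeeds with probability
\(o(1)\), taken over the construction and these bits. Hence for some
outcome of the construction it succeeds with probability less than
\(1/2\), which is a contradiction.
\end{proof}

\section{Final Remarks}
\label{sec:final}

Our bounds do not meet. For black-box objectives the right exponent of
\(L\) lies between \(1/4\) and \(1/2\). For linear objectives we prove
no lower bound, and our results leave open whether \(\Ot(n)\) calls
suffice. They also leave open whether Theorem~\ref{thm:linear} can be
derandomized. By Proposition~\ref{prop:deterministic},
Corollary~\ref{cor:integer} cannot.

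We have counted all oracle calls equally and have not run experiments.
Scaling makes about one negative call per bit, whereas
Algorithm~\ref{alg:shadow} makes at least one per pivot. Scaling may
therefore remain the better choice when proving optimality is much
more expensive than finding an improvement. It also has the better
bound when the objective has few bits, and so does the weak separation
procedure of \citet{BPZ} when \(K>1\) is a constant. The advantage of
our algorithm is at high accuracy, where the total length of the path,
measured by the random weights, is shared among all the bits.

\end{document}
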